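# The Price of Correlation: Minimax Frequency Estimation Under Additive Leakage in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—When attributes are correlated, the perturbed value of one reveals information about the others. Jayawardana, Ulukus, Ding and Thilakarathna measure this correlation-induced privacy leakage (CPL), observe that it is asymmetric, and calibrate privacy budgets by adding pairwise leakages. We grant the premise that leakages add and determine how far their calibration can be improved. Suppose that every attribute receives a total leakage weight of at most $\kappa\ge4$ and emits at most $D\ge2$. With $N$ users and total budget $\varepsilon\le1$, calibration estimates frequencies with variance of order $\kappa^2/(N\varepsilon^2)$. We require $(\varepsilon,\delta)$ total leakage under every distribution consistent with a known leakage matrix. For the worst matrix with these loads, we prove that the minimax squared error of the worst attribute has order
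$$\min\Big\{1,\ \frac1{N\delta},\ \frac{\kappa\,\min\{\kappa,\ \ln D,\ \ln(e+\varepsilon/\delta)\}}{N\varepsilon^2}\Big\}.$$
Non-interactive protocols attain this error. The lower bound uses binary attributes and covers all sequentially interactive protocols, including those that perturb attributes jointly. We also determine the error averaged over attributes and, for $\delta=0$, extend both results to all $\varepsilon\le\kappa$.

## I. Introduction

Local differential privacy (LDP) lets users randomise their records before an untrusted collector sees them [1], [2]. A record usually has many attributes. Without information about their dependence, the standard choices are to split the budget among all attributes or to report one sampled attribute [3].

Jayawardana et al. [4] use prior knowledge to improve on splitting. They compute the **correlation-induced privacy leakage (CPL)** for each ordered pair of attributes and add these values to estimate the **total privacy leakage (TPL)** of each attribute. They then choose the largest common budget that keeps every sum below a target $\varepsilon$. Their subsequent work [5] keeps this additive rule and makes the pairwise estimates faster and more robust.

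For $\varepsilon\le1$, the calibrated budget has order $\varepsilon/\kappa$, where $\kappa$ is the largest total leakage weight entering one attribute. The resulting variance has order $\kappa^2/(N\varepsilon^2)$. Study [4] remarks that sampling methods also leave room for improvement, but does not determine how much. Classical lower bounds [2], [6] treat a single group of attributes and reach only order $\kappa$. This leaves three questions:

- ***Q1.** Can the same prior knowledge give an error below order $\kappa^2$?*
- ***Q2.** What is the limit for all mechanisms, including joint and interactive ones?*
- ***Q3.** How does the limit depend on the asymmetry of CPL and on the relaxation $\delta$?*

The answers involve a quantity that the calibration ignores: the largest total weight $D$ *leaving* one attribute. Table I shows three cases.

**Table I.** Order of $N\varepsilon^2$ times the squared error, for the worst leakage matrix with the given loads. Here $\delta=0$, $\varepsilon\le1$ and $N\ge\kappa^2/\varepsilon^2$.

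| Outgoing load | Calibration [4] | Optimum, worst attribute | Optimum, average attribute |
|---|---|---|---|
| $D=2$ | $\kappa^2$ | $\kappa$ | $\kappa$ |
| $D=\kappa$ | $\kappa^2$ | $\kappa\ln\kappa$ | $\kappa\ln\kappa$ |
| $D=e^\kappa$ | $\kappa^2$ | $\kappa^2$ | $\kappa\ln\kappa$ |

Under the additive premise, our **contributions** are the following.

- We give a sampling algorithm whose error on each attribute grows only logarithmically with that attribute's outgoing load. This answers **Q1**.
- We prove a **matching lower bound** for all sequentially interactive protocols. This is the main result, and it answers **Q2** and **Q3**. Its core is a bound on the coordinate means of a distribution that changes little under flips of many overlapping sets.
- For the worst dependency graph of degree $\Delta$, we show that the cost of pure privacy at $\varepsilon\le1$ has order $\Delta\ln\Delta$. Disjoint, fully correlated groups of the same degree cost only $O(\Delta)$.

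## II. Background

This section defines the leakages, the loads and the admissible protocols. Attribute alphabets are finite. Outputs may be arbitrary; we write their densities as probabilities and their integrals as sums. All constants in $O$, $\Omega$ and $\Theta$ are absolute, and $1/0=\infty$.

### A. Local Differential Privacy

Write $\mu\approx_{\varepsilon,\delta}\mu'$ if $\mu(E)\le e^\varepsilon\mu'(E)+\delta$ and $\mu'(E)\le e^\varepsilon\mu(E)+\delta$ for every event $E$. A mechanism $Q$ is $\varepsilon$-LDP if $Q(\cdot|x)\approx_{\varepsilon,0}Q(\cdot|x')$ for all inputs $x,x'$.

### B. Privacy Leakages

Let $X=(X_1,\dots,X_n)\sim P$, and let $Y$ be the output of a mechanism applied to $X$.

**Definition II.1.** The mechanism is *$(\varepsilon,\delta)$-TPL private under $P$* if
$$P(Y\in\cdot\mid X_k=x)\approx_{\varepsilon,\delta}P(Y\in\cdot\mid X_k=x')$$
for every $k$ and all values $x,x'$ of positive probability. For fixed $k$ and $\delta=0$, the least such $\varepsilon$ is the TPL $L_{X_k}$ of [4].

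Suppose that $X_j$ is perturbed with budget $\varepsilon_j\le1$, and put $\lambda=e^{\varepsilon_j}-1$. Algorithm 2 of [4] computes the pairwise CPL bound
$$L_{j\to k}=\max_{x,x',E}\ \ln\frac{1+\lambda P(X_j\in E\mid X_k=x)}{1+\lambda P(X_j\in E\mid X_k=x')}.$$
Let $c$ be the largest total variation distance between two conditional laws of $X_j$ given $X_k$. The inequalities $1-1/z\le\ln z\le z-1$ give
$$c\,\varepsilon_j/2\ \le\ c\lambda/(1+\lambda)\ \le\ L_{j\to k}\ \le\ c\lambda\ \le\ 2c\,\varepsilon_j.\tag{1}$$
Thus one weight per ordered pair describes CPL within a factor of two.

### C. Additive Leakage and Loads

**Definition II.2.** A *leakage matrix* $C$ has entries $c_{j\to k}\in[0,1]$ with $c_{k\to k}=1$. The class $\mathcal P(C)$ consists of the distributions for which
$$L_{X_k}\le2\sum_j c_{j\to k}\,\varepsilon_j\quad\text{for all }k\tag{2}$$
whenever the attributes are perturbed independently by $\varepsilon_j$-LDP mechanisms with $\varepsilon_j\in[0,1]$. The *incoming load* of $k$ is $\sum_jc_{j\to k}$. The *outgoing load* of $j$ is $D_j=\sum_kc_{j\to k}$.

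Take $C$ to be the matrix of the weights in (1). Then (2) holds whenever the additive rule [4, Eq. (6)] is valid for all choices of budgets. Moreover, if $\kappa$ is the largest incoming load and the target is $\varepsilon\le1$, the calibrated budget of [4] is within a factor of two of $\varepsilon/\kappa$. Binary randomised response at that budget has variance $\Theta(\kappa^2/(N\varepsilon^2))$.

Additivity is an assumption on the data. For example, three uniform bits conditioned to have even parity have no pairwise CPL, although two reports together leak the third bit.

### D. Threat Model

Each of $N$ users holds an independent record drawn from an unknown $P$ in a known class $\mathcal P$. The adversary may know $P$. Each user reports once, through a mechanism that may read the whole record and may be chosen using public randomness and earlier reports. A protocol is *admissible* if every mechanism it can choose is $(\varepsilon,\delta)$-TPL private under every $P\in\mathcal P$.

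## III. Theoretical Analysis

Section III-A states the minimax error, and Section III-B gives the algorithm. Sections III-C and III-D develop the lower bound. All proofs are in the appendices.

### A. Formulation of the Minimax Error

The collector outputs an estimate $\hat f_j(a)$ of each frequency $P(X_j=a)$. Put $r_j=\max_a\mathbb E(\hat f_j(a)-P(X_j=a))^2$, and define
$$R_{\max}(\mathcal P)=\inf\sup_{P\in\mathcal P}\max_jr_j,\qquad R_{\rm avg}(\mathcal P)=\inf\sup_{P\in\mathcal P}\frac1n\sum_jr_j.$$
The infima range over admissible protocols and estimators. Let $R_{\max}(\kappa,D)$ and $R_{\rm avg}(\kappa,D)$ be the suprema of these errors over all classes $\mathcal P(C)$ with incoming loads at most $\kappa$ and outgoing loads at most $D$. The number of attributes and their alphabets are unrestricted.

**Theorem III.1.** *Let $\kappa\ge4$, $D\ge2$ and $N\ge1$. Assume either $0<\varepsilon\le1$ and $0\le\delta<1$, or $0<\varepsilon\le\kappa$ and $\delta=0$. Define*
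$$\Phi(D)=\min\Big\{1,\ \frac1{N\delta},\ \frac{\kappa\,\min\{\kappa,\ \varepsilon+\ln D,\ \ln(e+\varepsilon/\delta)\}}{N\varepsilon^2}\Big\}.$$
*Then*
$$R_{\max}(\kappa,D)=\Theta\big(\Phi(D)\big),\qquad R_{\rm avg}(\kappa,D)=\Theta\big(\Phi(\min\{D,\kappa\})\big).$$
*The upper bounds use non-interactive protocols. The lower bounds hold with binary attributes.*

Appendix H derives the theorem from the results below.

### B. Algorithm for a Known Leakage Matrix

Each user reports a random subset of attributes, with larger budgets than splitting would allow. A pruning step prevents too much leakage from entering any one attribute. It adapts the sorted alteration method for packing problems [7], [8].

> **Algorithm 1. Load-aware sampling for one user.**
>
> **Input:** $C$, $\kappa$, $\varepsilon$, $\delta$ and the record $X$.
>
> 1. Set $J^*=\min\{\kappa,\ln(e+\varepsilon/\delta)\}$, $J_j=\min\{J^*,1+\varepsilon+\ln D_j\}$ and $a_{jk}=c_{j\to k}/J_j$. Call $j$ *light* if $J_j<J^*$.
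> 2. Put each $j$ in $S_0$ independently with probability $J_j/\kappa$.
> 3. Obtain $S$ by deleting each light $j\in S_0$ for which some $k$ satisfies $\sum_{i\in S_0\setminus\{j\}:\ a_{ik}\le a_{jk}}a_{ik}>3$.
> 4. Report $S$. For each $j\in S$, set $\varepsilon_j=\varepsilon/(14J_j)$ and report the one-hot encoding of $X_j$, applying randomised response with budget $\varepsilon_j/2$ to every bit [1].

**Proposition III.2.** *Let $C$ have incoming loads at most $\kappa$, and let $\varepsilon,\delta$ be as in Theorem III.1. Algorithm 1 is $(\varepsilon,\delta)$-TPL private under every $P\in\mathcal P(C)$. It admits unbiased estimates with $r_j=O(\kappa J_j/(N\varepsilon^2))$.*

Appendix B gives the proof.

### C. Construction of the Hard Attributes

We need a family of only $e^{O(J)}$ sets of size at most $J$ that has members inside every moderately large set.

**Lemma III.3.** *There is an absolute constant $\Lambda>1$ with the following property. Let $J\ge1$ be an integer, $M=16J^3$ and $\eta=1/(12M)$. There are lists $H_1,\dots,H_J$, where $H_i$ consists of $i$-subsets of $[M]$ with repetitions allowed, such that the following hold. Here $\mathcal A$ is the family of all listed sets together with all singletons.*

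*(a) If $U\subseteq[M]$ and $|U|\ge2i^3$, the fraction of entries of $H_i$ contained in $U$ is within a factor $1\pm\eta$ of $\binom{|U|}i/\binom Mi$.*

*(b) $J^2|\mathcal A|\le\Lambda^J$.*

*(c) For $s\in[J]$, every subset of $[M]$ of size at most $16s^3$ is a disjoint union of at most $24s^2$ members of $\mathcal A$.*

Appendix C gives the proof. Fix such a family and an integer $b\ge1$. The record has $n=bM+|\mathcal A|$ binary attributes of two kinds.

- **Base attributes.** There are $M$ blocks $W_j=(W_{j1},\dots,W_{jb})\in\{\pm1\}^b$. All these bits are independent, with unknown means $\theta_{ji}\in(-1,1)$.
- **Flags.** For each $A\in\mathcal A$, toss an independent coin with success probability $\rho=1/n$. Set $F_A=1$ if the coin succeeds and all bits in the blocks $j\in A$ equal $+1$. Otherwise set $F_A=0$.

Call this distribution $P_\theta$. The rule producing the flags is public, so only the base frequencies are unknown.

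Define $C$ to have unit diagonal, $c_{(j,i)\to A}=1$ for $j\in A$, and $c_{A\to k}=\rho$ for every attribute $k\ne A$. All other entries are zero. Every incoming load is at most $bJ+2$. A flag has outgoing load at most $2$, and a bit of block $j$ has outgoing load $1+|\{A\in\mathcal A:j\in A\}|$.

**Proposition III.4.** *(a) Every $P_\theta$ belongs to $\mathcal P(C)$.*

*(b) Let a mechanism be $(\varepsilon,\delta)$-TPL private under every $P_\theta$, and let $\bar Q(\cdot|w)$ be the law of its output given $W=w$. If $w$ and $w'$ agree outside the blocks of some $A\in\mathcal A$, then*
$$\bar Q(\cdot|w)\approx_{2\varepsilon,\,(1+e^\varepsilon)\delta}\bar Q(\cdot|w').$$

Appendix D gives the proof.

### D. Bounding the Information in One Report

*1) Case $\delta=0$.* For $\sigma\in\{\pm1\}^M$, let $\sigma^A$ denote $\sigma$ with the signs in $A$ reversed. Call a distribution $\nu$ on this cube *$\beta$-smooth* if $\nu(\sigma)\le e^\beta\nu(\sigma^A)$ for all $\sigma$ and all $A\in\mathcal A$. Proposition III.4 will make the collector's posterior smooth in this sense.

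If the protected sets were disjoint, a tilt towards the majority in each set could give every coordinate a mean of order $\beta/\sqrt J$ for $\beta\le1$. The next theorem shows that overlap removes this gain.

**Theorem III.5.** *Let $\nu$ be $\beta$-smooth, with $m_j=\mathbb E_\nu\sigma_j$. For every $s\in[J]$ and every $T\subseteq[M]$ of size $16s^3$,*
$$\sum_{j\in T}m_j^2\le2^{14}\beta^2s.$$
*In particular, $\frac1M\sum_jm_j^2\le2^{10}\beta^2/J^2$.*

Independent bits with mean $\tanh(\beta/(2J))$ are $\beta$-smooth, so the last bound is tight up to a constant for $\beta\le J$. The proof, in Appendix E, compares the average mass of $\nu$ on different Hamming levels.

*2) Case $\delta>0$.* The posterior is now only approximately smooth. Define its defects by
$$\gamma_A(\nu)=\sum_\sigma\big(\nu(\sigma)-e^\beta\nu(\sigma^A)\big)_+.$$

**Lemma III.6.** *For every distribution $\nu$ there is a $\beta$-smooth distribution $\tilde\nu$ with $\|\nu-\tilde\nu\|_1\le\sum_{A\in\mathcal A}\gamma_A(\nu)$.*

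Appendix F gives the proof.

*3) From bits to blocks.* We draw two candidates for each block and let one bit select between them. This transfers the preceding bounds to blocks of any size.

**Proposition III.7.** *Let a mechanism be $(\varepsilon,\delta)$-TPL private under every $P_\theta$, where $\varepsilon\le1$ or $\delta=0$. Let $I_{ji}(\theta)$ be the Fisher information of its output about $\theta_{ji}$. For $\theta\in[-\frac12,\frac12]^{bM}$,*
$$\frac1{bM}\sum_{j,i}I_{ji}(\theta)=O\Big(\frac{\varepsilon^2}{bJ(J+\varepsilon)}+\frac{\varepsilon\delta|\mathcal A|}b+\delta\Big).\tag{3}$$

Appendix G gives the proof.

## IV. Applications of the Minimax Analysis

### A. Benchmark for Privacy Budget Calibration

Let $\delta=0$, $\varepsilon\le1$ and $N\ge\kappa^2/\varepsilon^2$. By Theorem III.1, the worst-attribute guarantee of calibration can be improved by a factor of order $\max\{1,\kappa/\ln D\}$, and by no more. Calibration is therefore minimax optimal up to constants exactly when $D=e^{\Omega(\kappa)}$.

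A symmetric matrix has equal incoming and outgoing loads. Hence, for large $\kappa$, the quadratic cost can be forced only by the asymmetry observed in [4]. For the average error, an improvement of order $\kappa/\ln\kappa$ is always available.

### B. Dependency Graphs

For a graph $G$ on the attributes, let $\mathcal P(G)$ contain the distributions in which every attribute is independent of the collection of its non-neighbours. This model needs no separate additivity assumption.

**Corollary IV.1.** *Let $\Delta\ge32$, $\varepsilon\le1$ and $\delta=0$. Over graphs of maximum degree at most $\Delta$, the suprema of $R_{\max}(\mathcal P(G))$ and $R_{\rm avg}(\mathcal P(G))$ are both*
$$\Theta\big(\min\{1,\ \Delta\ln\Delta/(N\varepsilon^2)\}\big).$$

Appendix I gives the proof. If $G$ is a disjoint union of cliques, reporting one random attribute from each clique gives error $O(\Delta/(N\varepsilon^2))$. The logarithm is thus a cost of overlap between neighbourhoods.

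### C. Effect of the Relaxation

For $\varepsilon\le1$, a positive $\delta$ improves the order of $R_{\rm avg}(\kappa,D)$ only through the term $1/(N\delta)$, which comes from releasing a record outright with probability $\delta$. Indeed, if $\delta\le\varepsilon^2/\kappa$, then $\ln(e+\varepsilon/\delta)\ge\ln\kappa$. Otherwise $1/(N\delta)\le\kappa/(N\varepsilon^2)$.

The worst attribute behaves differently. Take $\varepsilon=1$, $D=e^\kappa$ and $N\ge\kappa^2$. Moving from $\delta=0$ to $\delta=\kappa^{-10}$ reduces the error from order $\kappa^2/N$ to order $\kappa\ln\kappa/N$.

## V. Related Work

### A. Leakage in Correlated Data

Definition II.1 is an instance of Pufferfish privacy [9]. For $\delta=0$ it is the Bayesian coordinate privacy of Aliakbarpour et al. [10] with equal parameters. They give mean estimation algorithms under a total variation bound on the dependence. Ghosh and Kleinberg [11] bound inferential leakage linearly in the budgets under a weak-dependence condition. Wang, Zhang and Cummings [12] study correlated features in the central model.

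The closest works are [4] and [5]. The additive rule, the calibration problem and the observation of asymmetry all come from [4].

### B. Lower Bounds for LDP

Duchi et al. [2] and Duchi and Rogers [6] establish the linear cost of dimension when the whole record is protected. Barnes, Chen and Özgür [13] obtain such bounds through Fisher information, and we follow that route in our final step. Amorino and Gloter [14] derive minimax rates when each component has its own channel.

The constraint in Proposition III.4(b) protects only selected pairs of inputs, as in Blowfish privacy [15], context-aware LDP [16] and partial differential privacy [17]. We know of no earlier result that determines the additional cost of overlapping protected groups in terms of their loads.

### C. Proof Techniques

The pruning in Algorithm 1 follows Bansal et al. [7] and, for bounded column sums, Chekuri, Quanrud and Torres [8]. Lemma III.6 repairs one direction at a time, as Jha and Raskhodnikova [18] do for Lipschitz functions. It also uses the Crandall–Tartar contraction argument [19]. Conditioning on pairs of samples is a symmetrisation device used, for example, by Steinke and Zakynthinou [20].

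## VI. Conclusion

Under additive leakage, two loads determine the worst-case cost of frequency estimation. For pure privacy and $\varepsilon\le1$, the factor $\kappa^2$ paid by calibration can be replaced by $\kappa\min\{\kappa,\ln D\}$. Joint perturbation and sequential interaction give no further worst-case improvement.

### A. Limitations and Future Work

The constants are large, so the results do not show that Algorithm 1 is preferable at small loads. The lower bound concerns the worst matrix with given loads, and a particular matrix may be easier. Its proof uses rare flags and requires privacy for all base frequencies, including extreme ones. We have not determined the error when privacy is required only near one known distribution, or when $\varepsilon>1$ and $\delta>0$.

## Appendix A. Standard Inequalities

We use the following facts [21], [22].

- **Chernoff.** If $Z$ is binomial with mean $\mu$ and $0<\eta<1$, then $\Pr(|Z-\mu|>\eta\mu)\le2e^{-\eta^2\mu/3}$.
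- **Hoeffding.** If $V$ has independent $\pm1$ coordinates, $\|u\|_2=1$ and $\xi=\langle u,V-\mathbb EV\rangle$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$. Averaging over $\lambda\sim\mathcal N(0,\frac12)$ gives $\mathbb Ee^{\xi^2/4}\le\sqrt2$.
- **Entropy inequality.** $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu_0)+\ln\mathbb E_{\mu_0}e^f$.
- **Van Trees.** In a regular one-parameter model with Fisher information $I(\theta)$, give $\theta$ the density $2\cos^2(\pi\theta)$ on $[-\frac12,\frac12]$. Every estimator has Bayes squared error at least $1/(\mathbb EI(\theta)+4\pi^2)$.

The models below are regular, because their likelihoods are polynomials in $\theta$ with a common support.

## Appendix B. Proof of Proposition III.2

Let $p_j=J_j/\kappa$. We have $1\le J_j\le\kappa$, $a_{jk}\le1$ and $\sum_jp_ja_{jk}\le1$. Also $\varepsilon_j\le1$, since either $\varepsilon\le1$, or $\delta=0$ and $J_j\ge\varepsilon$.

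Fix $k$, a number $a>0$, and a set $I$ of indices with $a_{ik}\le a$. Put $Z=\sum_{i\in I\cap S_0}a_{ik}$. Since $e^x-1\le2x$ on $[0,1]$,
$$\mathbb Ee^{(Z-3)/a}\le\exp\Big(\frac2a\sum_ip_ia_{ik}-\frac3a\Big)\le e^{-1/a}.\tag{4}$$

**Accuracy.** Condition on a light $j$ belonging to $S_0$. A target $k$ with $c_{j\to k}=0$ cannot cause its deletion. By (4) with $a=a_{jk}$, a target with $c=c_{j\to k}>0$ does so with probability at most $e^{-J_j/c}$. This is at most $c\,e^{-J_j}$, because $J_j(1/c-1)\ge\ln(1/c)$.

The total deletion probability is therefore at most $D_je^{-J_j}\le1/e$. Hence $\pi_j:=\Pr(j\in S)\ge p_j/2$ for every $j$.

Debiasing a reported bit gives an unbiased estimate of the true bit, with magnitude at most $1+2/\varepsilon_j\le3/\varepsilon_j$. Multiply it by $\mathbf 1\{j\in S\}/\pi_j$ and average over the users. The result is unbiased, with variance at most $9/(N\pi_j\varepsilon_j^2)=O(\kappa J_j/(N\varepsilon^2))$.

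**Privacy.** Fix $k$. Applying the test of Step 3 to a surviving light index with the largest $a_{jk}$ shows that the light survivors have total weight at most $4$.

Let $Z$ be the sum of $a_{jk}$ over the other members of $S$. If $J^*=\kappa$, then $Z\le1$. Otherwise, (4) with $a=1/J^*$ gives
$$\mathbb E(Z-3)_+\le\mathbb Ee^{J^*(Z-3)}\le e^{-J^*}\le\delta/\varepsilon.$$
In both cases $u=\varepsilon(Z-3)_+$ satisfies $\mathbb Eu\le\delta$.

Given $S$, each reported attribute is $\varepsilon_j$-LDP and each unreported attribute has budget zero. By (2), the TPL of $X_k$ is at most $\varepsilon(4+Z)/7\le\varepsilon+u$. The inequality $\mu(E)\le e^{\varepsilon+u}\mu'(E)$ implies $\mu(E)\le e^\varepsilon\mu'(E)+u$. Averaging over $S$, which is independent of the record, proves the claim. ∎

## Appendix C. Proof of Lemma III.3

Let $H_i$ consist of $\ell=6M\eta^{-2}49^J$ independent uniform $i$-subsets. If $|U|\ge2i^3$, one entry lies in $U$ with probability
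$$\frac{\binom{|U|}i}{\binom Mi}\ge\Big(\frac{|U|-i}M\Big)^i\ge16^{-i}(i/J)^{3i}\ge(16e^{3/e})^{-J}\ge49^{-J}.$$
By Chernoff's inequality, (a) fails for this $U$ with probability at most $2e^{-2M}$. A union bound over at most $2^M$ sets shows that a suitable list exists for each $i$. Part (b) follows from $|\mathcal A|\le M+J\ell$.

For (c), start with $|U|\le16s^3$. While $|U|\ge2$, take the largest $i\le s$ with $2i^3\le|U|$, and remove an entry of $H_i$ contained in $U$. Such an entry exists by (a).

There are at most $16s^2$ steps with $i=s$. For each $i<s$, there are at most $1+(2(i+1)^3-2i^3)/i\le15i$ steps. At most one singleton remains. The total is at most $16s^2+15s(s-1)/2+1\le24s^2$. ∎

## Appendix D. Proof of Proposition III.4

**(a)** Fix independent mechanisms with budgets $\varepsilon_{ji},\varepsilon_A\le1$, and fix an output of positive probability. Let $\lambda_0,\lambda_1$ be the likelihoods of the report of $F_A$ given $F_A=0,1$.

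Given $W=w$, that report has likelihood either $\lambda_0$ or $(1-\rho)\lambda_0+\rho\lambda_1$. The ratio of the second value to the first lies between $e^{-\rho\varepsilon_A}$ and $1+\rho(e^{\varepsilon_A}-1)\le e^{2\rho\varepsilon_A}$. So this likelihood changes by a factor of at most $e^{2\rho\varepsilon_A}$ as $w$ varies.

Conditioning on $W_{ji}$ affects neither the other base attributes nor the coins. Its TPL is therefore at most $\varepsilon_{ji}+2\rho\sum_A\varepsilon_A$.

Conditioning on $F_A$ affects only its own coin and the blocks in $A$. Fix the remaining blocks and average over the other coins. As $F_A$ and the blocks in $A$ vary, the log-likelihood of the output changes by at most
$$\varepsilon_A+\sum_{j\in A}\sum_i\varepsilon_{ji}+2\rho\sum_{A'\ne A}\varepsilon_{A'}.$$
Averaging over the remaining blocks preserves this bound. Thus (2) holds for both kinds of attribute.

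**(b)** Let $Q_A(\cdot|w_{-A})$ be the output law given $F_A=1$ and the blocks outside $A$. Neither $Q_A$ nor $\bar Q$ depends on $\theta$.

The law of $Y$ under $P_\theta$ is a mixture of its laws given $F_A=0$ and $F_A=1$. Privacy therefore implies
$$P_\theta(Y\in\cdot)\approx_{\varepsilon,\delta}P_\theta(Y\in\cdot\mid F_A=1).$$
Let $\theta\to w$. The blocks outside $A$ are independent of $F_A$, so the limit is $\bar Q(\cdot|w)\approx_{\varepsilon,\delta}Q_A(\cdot|w_{-A})$. The same relation holds for $w'$, with the same right-hand side. Chaining the two proves (b). ∎

## Appendix E. Proof of Theorem III.5

Reversing the sign of a coordinate preserves smoothness. After relabelling, we may assume $m_1\ge\dots\ge m_M\ge0$. Smoothness for singletons gives $m_1\le\tanh(\beta/2)\le\beta/2$.

Fix $s\in[J]$, and put $t=16s^3$ and $T=[t]$. We will show that
$$m_t^2\le128\beta^2/s^2.\tag{5}$$

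For $U\subseteq T$, let $h(U)$ be $2^t$ times the probability that $U$ is the set of positive coordinates in $T$. Then $h(U)\le e^\beta h(U\triangle A)$ for each $A\in\mathcal A$ contained in $T$. In particular, $h_{\min}\ge e^{-\beta M}h_{\max}>0$. Let $q(k)$ be the average of $h$ over the subsets of size $k$.

**Step 1: nearby levels.** Let $1\le i\le s$ and $t/8\le k<k+i\le7t/8$. Choose uniformly a pair $(U,A)$ in which $U\subseteq T$ has size $k$ and $A$ is an entry of $H_i$ contained in $T\setminus U$.

The number of pairs with a given $U$ equals the number of entries inside $T\setminus U$. The number with a given union $V=U\cup A$ equals the number of entries inside $V$. Both sets have at least $t/8\ge2i^3$ elements. By Lemma III.3(a), the laws of $U$ and $V$ have densities in $[1-3\eta,1+3\eta]$ relative to the uniform laws on their levels.

Subtracting the constant $h_{\min}$ from $h$ does not change a difference of expectations. Therefore
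$$|\mathbb Eh(U)-q(k)|\le3\eta\,(q(k)-h_{\min})\le3\eta(1-e^{-\beta M})\,q(k)\le\tfrac14\min\{\beta,1\}\,q(k).$$
It follows that $|\ln\mathbb Eh(U)-\ln q(k)|\le\beta/2$, and the same holds for $V$ and $q(k+i)$. Since $h(V)/h(U)\in[e^{-\beta},e^\beta]$, we obtain
$$|\ln q(k+i)-\ln q(k)|\le2\beta.\tag{6}$$

**Step 2: all levels.** Put $g(k)=\ln(q(k)/q(t/2))$ and $z=k-t/2$. If $|z|\le3t/8=6s^3$, repeated use of (6) gives $|g(k)|\le2\beta\lceil|z|/s\rceil$.

For larger $|z|$, apply Lemma III.3(c) to symmetric differences. It gives $h_{\max}\le e^{24\beta s^2}h_{\min}$, so $|g(k)|\le24\beta s^2\le4\beta|z|/s$. In both cases,
$$|g(k)|\le4\beta(1+|z|/s).\tag{7}$$

**Step 3: entropy.** Let $K\sim\mathrm{Bin}(t,\frac12)$ and $Z=K-t/2$. Under $\nu$, the number of positive coordinates in $T$ has density $q$ relative to the law of $K$. In particular, $\mathbb Eq(K)=1$. Jensen's inequality and the arithmetic–geometric mean inequality give
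$$\mathbb Eq(K)^2=\frac{\mathbb Ee^{2g(K)}}{(\mathbb Ee^{g(K)})^2}\le\mathbb Ee^{2g(K)}\,\mathbb Ee^{-2g(K)}\le\big(\mathbb E\cosh2g(K)\big)^2.$$
By (7), convexity and $\mathbb Ee^{\lambda Z}\le e^{\lambda^2t/8}$,
$$\mathbb E\cosh2g(K)\le\tfrac12\cosh(16\beta)+\tfrac12\mathbb E\cosh(16\beta Z/s)\le e^{512\beta^2s}.$$
The relative entropy of the count is thus $\mathbb E[q\ln q]\le\ln\mathbb Eq^2\le1024\beta^2s$.

Apply the entropy inequality to $m_t\sum_{j\in T}\sigma_j$, which is a function of the count. This yields
$$tm_t^2\le m_t\sum_{j\in T}m_j\le1024\beta^2s+tm_t^2/2,$$
and (5) follows.

**Step 4: summation.** At most $112r^2$ indices lie in $(16r^3,16(r+1)^3]$. Using (5) at each scale $r<s$,
$$\sum_{j\le16s^3}m_j^2\le4\beta^2+112\cdot128\,\beta^2(s-1)\le2^{14}\beta^2s.$$
No other set of this size has a larger sum. ∎

## Appendix F. Proof of Lemma III.6

For a nonnegative function $f$ on the cube, define
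$$\Pi_Af(\sigma)=\operatorname{median}\Big\{f(\sigma),\ \frac{f(\sigma)+f(\sigma^A)}{1+e^\beta},\ \frac{e^\beta(f(\sigma)+f(\sigma^A))}{1+e^\beta}\Big\}.$$
This moves mass within each pair $\{\sigma,\sigma^A\}$ until the ratio is at most $e^\beta$. It preserves total mass, and
$$\gamma_A(\Pi_Af)=0,\qquad\|\Pi_Af-f\|_1=\frac{2\gamma_A(f)}{1+e^\beta}\le\gamma_A(f).$$

The operator is order preserving, so $(\Pi_Af-\Pi_Ag)_+\le\Pi_A\max\{f,g\}-\Pi_Ag$. Summing and using conservation of mass gives
$$\sum_\sigma(\Pi_Af-\Pi_Ag)_+\le\sum_\sigma(f-g)_+.$$
Moreover, $\Pi_A$ commutes with positive scalars and with every flip $\sigma\mapsto\sigma^B$. Taking $g(\sigma)=e^\beta f(\sigma^B)$ therefore shows that $\gamma_B(\Pi_Af)\le\gamma_B(f)$.

Now apply each $\Pi_A$ once to $\nu$, in any order. Each application removes its own defect and increases no other. The result is smooth, and the total change in $\ell_1$ norm is at most $\sum_A\gamma_A(\nu)$. ∎

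## Appendix G. Proof of Proposition III.7

Put $\beta=2\varepsilon$ and $\delta'=4\delta$. Under either hypothesis, Proposition III.4(b) holds with parameters $(\beta,\delta')$.

Let $v_j=\mathbb E[W_j\mid Y]-\theta_j\in\mathbb R^b$. The score of $W_{ji}$ is $(W_{ji}-\theta_{ji})/(1-\theta_{ji}^2)$, and the score of $Y$ is its conditional expectation. Hence
$$\sum_iI_{ji}(\theta)\le2\,\mathbb E\|v_j\|_2^2.\tag{8}$$
Choose a unit vector $u_j=u_j(Y)$ with $\langle u_j,v_j\rangle=\|v_j\|_2$, and put $\xi_j=\langle u_j,W_j-\theta_j\rangle$.

**Pairing.** Generate $W$ as follows. Draw a pair $\Omega=(W^+,W^-)$ of independent copies of the base attributes and an independent uniform $\sigma\in\{\pm1\}^M$. Set $W_j=W_j^{\sigma_j}$ and $W'_j=W_j^{-\sigma_j}$. Then $W'$ is independent of $(W,Y)$.

Let $\nu$ be the law of $\sigma$ given $(\Omega,Y)$, with means $m_j$. Since $W_j-W'_j=\sigma_j(W_j^+-W_j^-)$,
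$$\|v_j\|_2=\mathbb E\big[m_j\langle u_j,W_j^+-W_j^-\rangle\mid Y\big].$$
The squared inner product equals $\langle u_j,W_j-W_j'\rangle^2$, whose conditional mean is at most $\mathbb E[\xi_j^2\mid Y]+1$. By Cauchy–Schwarz,
$$\|v_j\|_2^2\le\mathbb E[m_j^2\mid Y]\,\big(1+\mathbb E[\xi_j^2\mid Y]\big).\tag{9}$$

Given $\Omega$, write $w(\sigma)$ for the selected blocks. By Bayes' rule and Proposition III.4(b), each $A\in\mathcal A$ satisfies
$$\mathbb E[\gamma_A(\nu)\mid\Omega]=2^{-M}\sum_{\sigma,y}\big(\bar Q(y|w(\sigma))-e^\beta\bar Q(y|w(\sigma^A))\big)_+\le\delta'.\tag{10}$$

**Case $\varepsilon\le1$.** Let $\Gamma=\sum_A\gamma_A(\nu)$, and let $\tilde m_j$ be the means of the smooth distribution from Lemma III.6. Then $|m_j-\tilde m_j|\le\Gamma$. The definition of the singleton defect also gives $|m_j|\le\beta+\gamma_{\{j\}}(\nu)$, with $\gamma_{\{j\}}(\nu)\le1$.

The function $x\mapsto\min\{|x|,\beta\}^2$ is $2\beta$-Lipschitz. Consequently,
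$$m_j^2\le2\min\{|m_j|,\beta\}^2+2\gamma_{\{j\}}(\nu)\le2\tilde m_j^2+4\beta\Gamma+2\gamma_{\{j\}}(\nu).$$
Theorem III.5 and (10) now give
$$\frac1M\sum_j\mathbb Em_j^2\le\frac{2^{11}\beta^2}{J^2}+4\beta|\mathcal A|\delta'+2\delta'.\tag{11}$$

To bound the other factor in (9), put
$$\zeta_j=\sum_{x\in\{\pm1\}^b}\big(\Pr(W_j=x\mid Y)-e^\beta\Pr(W_j=x)\big)_+.$$
The blocks are independent and $\{j\}\in\mathcal A$, so $\Pr(Y\in\cdot\mid W_j=x)\approx_{\beta,\delta'}\Pr(Y\in\cdot)$. Bayes' rule gives $\mathbb E\zeta_j\le\delta'$.

For a fixed unit vector $u_j$, the variable $\xi_j^2$ has prior mean at most $1$ and never exceeds $4b$. Hence $\mathbb E[\xi_j^2\mid Y]\le e^\beta+4b\zeta_j$. Using $1+e^\beta\le9$ and $m_j^2\le1$ in (9), we get
$$\mathbb E\|v_j\|_2^2\le9\,\mathbb Em_j^2+4b\delta'.$$
Together with (8) and (11), this proves (3), since $J+\varepsilon\le2J$.

**Case $\delta=0$ and $\varepsilon>1$.** By (10), $\nu$ is smooth. Fix $Y=y$ and $s\in[J]$, and let $T$ index the $t=16s^3$ largest values of $\|v_j\|_2$.

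By Lemma III.3(c), changing the blocks in $T$ changes $\bar Q(y|w)$ by a factor of at most $e^{24\beta s^2}$. The posterior of these blocks therefore has relative entropy at most $24\beta s^2$ with respect to their prior. Apply the entropy inequality and Hoeffding's bounds to $\sum_T\|v_j\|_2\,\xi_j$ and to $\frac14\sum_T\xi_j^2$. This gives
$$\sum_{j\in T}\|v_j\|_2^2\le48\beta s^2,\qquad\sum_{j\in T}\big(1+\mathbb E[\xi_j^2\mid y]\big)\le96\beta s^2+3t.\tag{12}$$

If $J\le\beta$, take $s=J$ in the first inequality to get $\sum_j\|v_j\|_2^2\le48\beta J^2$.

If $J>\beta$, consider $s\ge\beta$. The second sum in (12) is then at most $9t$. By (9), Cauchy–Schwarz and Theorem III.5,
$$\Big(\sum_{j\in T}\|v_j\|_2\Big)^2\le2^{14}\beta^2s\cdot9t.$$
So the $t$-th largest value of $\|v_j\|_2^2$ is $O(\beta^2/s^2)$. The largest $16\lceil\beta\rceil^3$ values sum to $O(\beta^3)$ by (12). Summing the remaining scales as in Step 4 of Appendix E gives $\sum_j\|v_j\|_2^2=O(\beta^2J)$.

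In both situations, $\frac1M\sum_j\|v_j\|_2^2=O(\varepsilon^2/(J(J+\varepsilon)))$. Equation (8) gives (3). ∎

## Appendix H. Proof of Theorem III.1

**Upper bounds.** A constant estimate has error at most $1$. Releasing the whole record with probability $\delta$, and nothing otherwise, is $(0,\delta)$-TPL private and gives unbiased estimates with variance at most $1/(N\delta)$. Proposition III.2 supplies the third term of $\Phi(D)$.

For the average error, the mean outgoing load equals the mean incoming load. It is therefore at most $\min\{D,\kappa\}$. By concavity of the logarithm,
$$\frac1n\sum_jJ_j\le\min\big\{J^*,\ 1+\varepsilon+\ln\min\{D,\kappa\}\big\},$$
and Proposition III.2 applies again.

**Lower bounds.** Let $J$ be the largest integer satisfying
$$2\le J\le\kappa/2,\qquad\Lambda^J\le\min\{D,\varepsilon/\delta\}.$$
If none exists, set $J=1$; the family $\mathcal A$ then consists of $16$ singletons. In either case $J+1$ violates one of the upper constraints, so
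$$J=\Omega\big(\min\{\kappa,\ \ln D,\ \ln(e+\varepsilon/\delta)\}\big).\tag{13}$$

Set $b=\lfloor\kappa/(2J)\rfloor$, so that $\kappa/4\le bJ\le\kappa/2$. The matrix of Section III-C has incoming loads at most $bJ+2\le\kappa$. Its outgoing loads are at most $2\le D$ when $J=1$, and at most $|\mathcal A|\le D$ otherwise. By Proposition III.4(a), it suffices to prove the bounds for the family $\{P_\theta\}$.

The middle term of (3) vanishes when $\delta=0$. When $\delta>0$ we have $\varepsilon\le1$. That term is then $O(\delta)$ for $J=1$, and it is at most $\varepsilon^2/(bJ^2)$ for $J\ge2$ by Lemma III.3(b). Thus every admissible mechanism has average information at most
$$\bar I=O\Big(\frac{\varepsilon^2}{\kappa(J+\varepsilon)}+\delta\Big)$$
throughout $[-\frac12,\frac12]^{bM}$.

The score of the transcript is the sum of the users' conditional scores, which are martingale differences. The information in the transcript, averaged over the base attributes, is therefore at most $N\bar I$.

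Give the coordinates of $\theta$ independent priors as in Appendix A. Apply van Trees' inequality to each coordinate, conditionally on the others. By convexity of $x\mapsto1/(x+4\pi^2)$, the average Bayes squared error is at least $1/(N\bar I+4\pi^2)$. The frequency of $W_{ji}=1$ is $(1+\theta_{ji})/2$. Hence, for some $\theta$, the average of the errors over the base attributes is
$$\Omega\Big(\min\Big\{1,\ \frac1{N\delta},\ \frac{\kappa(J+\varepsilon)}{N\varepsilon^2}\Big\}\Big)=\Omega(\Phi(D)),$$
by (13). This proves the bound on $R_{\max}$.

For $R_{\rm avg}$, use the same construction with $\min\{D,\kappa\}$ in place of $D$. Then $|\mathcal A|\le\max\{16,\kappa\}\le4\kappa\le bM$. At least half of all attributes are base attributes, so the bound on their average suffices. ∎

## Appendix I. Proof of Corollary IV.1

Let $P\in\mathcal P(G)$, and perturb the attributes independently. Conditioning on $X_k$ does not change the joint law of its non-neighbours. The log-likelihood of the reports of $X_k$ and its neighbours varies by at most the sum of their budgets. Hence $P\in\mathcal P(C)$, where $C$ is the adjacency matrix plus the identity. Both loads are at most $\Delta+1$, so Theorem III.1 gives the upper bounds.

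For the lower bounds, take the family of Appendix H with $\kappa=\Delta$ and $D=\Delta/2$. Join each flag $F_A$ to all other flags and to all bits in the blocks of $A$. Every $P_\theta$ belongs to $\mathcal P(G)$ for this graph. Its degree is at most $bJ+|\mathcal A|\le\Delta/2+\max\{16,\Delta/2\}=\Delta$. Appendix H uses privacy and accuracy only on $\{P_\theta\}$, so both of its lower bounds apply. ∎
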